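# The size of training-free networks on data defined manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on an unknown $q$-dimensional submanifold of $\mathbb R^Q$ can be approximated without training, by a network whose neurons are fixed in advance and whose coefficients are averages of the data. We ask how many neurons this requires. On a known manifold, $N$ neurons approximate a function of smoothness $\gamma$ with error of order $N^{-\gamma/q}$. On an unknown manifold, we prove that the optimal order is $N^{-\gamma/(2\gamma+q)}$ for all $N\le 2^Q$, even with infinitely many noiseless samples. The answer changes when $Q$ is fixed and $N\to\infty$. A construction based on thin spherical shells then attains the optimal order $N^{-\gamma/q}$ if $\gamma<q/2-1$, and the order $N^{-1/2}$ if $\gamma>q/2+1$. No choice of neurons improves the exponent $1/2$ by more than $O(1/Q)$.

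## 1. Introduction

Suppose that the data $(y_i,z_i)$, $i=1,\dots,M$, are values of a function at random points of an unknown $q$-dimensional manifold $\mathbb X\subset\mathbb R^Q$. Mhaskar [14] showed that the function can be approximated by a formula
$$\widehat F(x)=\frac1M\sum_{i=1}^M z_iK(x,y_i),\tag{1.1}$$
in which $K$ depends on the manifold only through $q$. He implemented it with pre-fabricated Gaussian networks, using $O(Mn^{2Q})$ neurons, where $n$ is a resolution parameter. Mhaskar and O'Dowd [15] wanted to encode the approximation by a short list of numbers, and found a kernel of finite rank,
$$K(x,y)=\sum_{j=1}^N a_j(x)b_j(y).\tag{1.2}$$
For such a kernel, (1.1) is a network with pre-fabricated neurons $a_j$ and coefficients $M^{-1}\sum_i z_ib_j(y_i)$. Their $N$ is of order $n^Q$.

In both constructions the ambient dimension disappears from the exponent of the sample size, but remains in that of the network size. We study the smallest $N$ that gives a prescribed accuracy when the functions $a_j,b_j$ may be chosen freely.

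Without a restriction on the rank, the problem is well understood. Berenfeld and Hoffmann [3] obtained the minimax rate $M^{-\gamma/(2\gamma+q)}$ for densities using extrapolated kernels; see also Lei, Shi and Yuan [13] for Gaussian kernels. Low rank approximation of a *given* kernel on varieties and manifolds is studied in [2, 6], following Rahimi and Recht [17]. Combining these ideas gives the rate $N^{-\gamma/(2\gamma+q)}$, but does not show whether another kernel could do better. The closest lower bound known to us concerns sparse vectors: Garg, Kleinberg and Peng [8] prove that linear decoding needs substantially more measurements than nonlinear decoding.

We show that the rate $N^{-\gamma/(2\gamma+q)}$ cannot be improved until $N$ is exponential in $Q$, that it can be improved afterwards, and that the improvement stops near $N^{-1/2}$.

## 2. Technical introduction and outline

As $M\to\infty$, (1.1) becomes an integral over $\mathbb X$. Thus $K(x,\cdot)$ has to act as a point mass on *every* manifold through $x$.

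The lower bounds use the fact that a patch of manifold away from $x$ can be extended to a manifold through $x$. The integral of $K(x,\cdot)$ over such a patch must be small. Averaging over patches produces a matrix of rank at most $N$ that is close to the identity, and we apply a standard rank inequality (cf. [1, 11]). In high dimension, random points are far apart and this argument is sharp. In fixed dimension, the curvature bound restricts the patches near $x$, and only some frequencies of $K(x,\cdot)$ are controlled, as in limited data tomography [16]. We handle this with an exchangeability argument for leverage scores, of the kind used in [4].

The construction exploits the same curvature bound. For $w$ close to $\mathbb X$, the function $|y-w|^2$ has only one nearby critical point on $\mathbb X$, a minimum. Its value at $x\in\mathbb X$ is never below this minimum. We use shells centered at $w$ with a one-sided profile, so that each fine shell nearly annihilates smooth functions. This permits multilevel Monte Carlo sampling [10]. The reproducing formula is related to back-projection formulas for spherical means [7, 9], and the factorization of one-sided mollifiers follows Rychkov [18].

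The results are stated in Sections 3 and 4. Section 5 collects background, and Section 6 analyzes the shells. The proofs are completed in Sections 7 and 8.

## 3. Approximation on manifolds

### 3.1 Definitions

Fix integers $Q>q\ge1$ and $\gamma>0$, and put $\ell=\lceil\gamma\rceil+q$. For $\beta>0$, $C^\beta$ consists of the functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the last of which are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$.

Let $\mathcal M$ be the class of smooth, compact, connected, $q$-dimensional manifolds $\mathbb X\subset B(0,\Lambda)\subset\mathbb R^Q$, without boundary and of volume at most $\Lambda$, with the following property. For each $x\in\mathbb X$ there is a map $g_x$ from the ball $|u|<1/\Lambda$ of the tangent space into the normal space such that
$$\mathbb X\cap B(x,1/\Lambda)\subset\{x+u+g_x(u):|u|<1/\Lambda\}\subset\mathbb X,$$
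$g_x(0)=0$, $Dg_x(0)=0$, and $\|D^jg_x\|\le\Lambda$ for $j\le2\ell+3$. We assume throughout that $\Lambda\ge\Lambda_0(q,\gamma)$, a sufficiently large constant. We write $\mu$ for the volume measure, which is not normalized, and
$$\|f\|_\gamma=\sup_{x\in\mathbb X}\|u\mapsto f(x+u+g_x(u))\|_{C^\gamma}.$$

A *scheme of size $N$* is a kernel (1.2) with bounded real Borel functions $a_j,b_j$. These functions may be random, but are independent of the manifold and the data. We define
$$e(K)^2=\sup_{\mathbb X\in\mathcal M}\ \sup_{\|f\|_\gamma\le1}\ \sup_{x\in\mathbb X}\ \mathbb E\left|\int_{\mathbb X}K(x,y)f(y)\,d\mu(y)-f(x)\right|^2,$$
and let $e_N(Q)$ be the infimum of $e(K)$ over all schemes of size $N$.

**Constant convention.** The letters $c,c_1,c_2$ denote positive constants that depend only on $q,\gamma,\Lambda$. The letter $C$ denotes a constant that may also depend on $Q$. Values may change between occurrences. Symbols introduced within a proof are local to it.

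### 3.2 Approximation theorems

The first theorem settles the problem in high dimension.

**Theorem 3.1.** *If $Q\ge q+3$ and $1\le N\le2^Q$, then*
$$c_1N^{-\gamma/(2\gamma+q)}\le e_N(Q)\le c_2N^{-\gamma/(2\gamma+q)}.$$
*The upper bound holds for all $Q$ and $N$.*

The next two theorems concern fixed $Q$. Let
$$\kappa_0=\max(q,\ \gamma+1+q/2),\qquad \kappa=\max(\kappa_0,\ 2\gamma).$$
We have $\kappa<2\gamma+q$ whenever $\gamma+q/2>1$, and in particular whenever $q\ge2$.

**Theorem 3.2.** *If $|\gamma-q/2|\ne1$, then $e_N(Q)\le CN^{-\gamma/\kappa}$ for all $N\ge1$. If $|\gamma-q/2|=1$, this holds with an extra factor $\log(N+1)$.*

**Theorem 3.3.** *Let $N\ge1$.*

(a) *We have $e_N(Q)\ge cN^{-\gamma/q}$.*

(b) *If $Q\ge q+2$, then $e_N(Q)\ge C^{-1}N^{-1/2-(11\gamma+6)/(Q-q)}$.*

**Remark 3.1.** Part (a) is the classical bound for a known manifold. For $\gamma<q/2-1$ we have $\kappa=q$, so not knowing the manifold costs only a constant factor. By Theorem 3.1, this factor is at least exponential in $Q$. For $\gamma>q/2+1$ we have $\gamma/\kappa=1/2$, and part (b) shows that this exponent is optimal up to $O(1/Q)$. This is a saturation of the worst case error in terms of network size. It does not conflict with the absence of saturation in terms of $n$ discussed in [14].

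We record a consequence for noisy data. Let $(y_i,z_i)$ be i.i.d., where $|z_i|\le1$ and $y_i$ has density $f_0\le2/\mu(\mathbb X)$ on $\mathbb X\in\mathcal M$. Put $f(y)=\mathbb E(z_i\mid y_i=y)$, and assume $\|ff_0\|_\gamma\le1$. For $A\ge1$, call a scheme *$A$-efficient* if, for all such data and all $x\in\mathbb X$,
$$\big(\mathbb E|\widehat F(x)-f(x)f_0(x)|^2\big)^{1/2}\le AM^{-\gamma/(2\gamma+q)}.$$

**Theorem 3.4.** (a) *If $Q\ge q+3$ and $M\le2^Q$, every $A$-efficient scheme has size at least $cA^{-2-q/\gamma}M$.*

(b) *If $q\ge2$ and $|\gamma-q/2|\ne1$, there is a $C$-efficient scheme of size at most $CM^{\kappa/(2\gamma+q)}$.*

## 4. Gaussian networks

The lower bounds apply to all neurons. The rate of Theorem 3.2 is almost attained by Gaussians with individual widths.

**Theorem 4.1.** *Let $\alpha>0$. There is a scheme of size at most $CN^{1+\alpha}$, with $a_j(x)=\exp(-\lambda_j|x-w_j|^2)$ for all $j$, whose error satisfies the bound of Theorem 3.2. Here $C$ also depends on $\alpha$.*

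## 5. Background

### 5.1 Local coordinates

**Lemma 5.1.** *Let $B\subset\mathbb R^q$ be an open ball of radius at most $1$. Suppose that $\Phi:B\to\mathbb R$ has derivatives up to order $2\ell+3$ bounded by $c$, that $D^2\Phi\ge I$, and that $\Phi$ attains its minimum $t_*$ at $u_*\in B$. Let $A\in C^\beta$, $\beta\le2\ell$, have compact support in $B$. Then there is an even $F$ with $\|F\|_{C^\beta(\mathbb R)}\le c\|A\|_{C^\beta}$ such that, for bounded Borel $\varphi$,*
$$\int_B\varphi(\Phi(u))A(u)\,du=\int_0^\infty\varphi(t_*+\rho^2)F(\rho)\rho^{q-1}d\rho .$$
*If $D^2\Phi(u_*)=2I$, then $F(0)=|\mathbb S^{q-1}|A(u_*)$.*

*Proof.* For $|\theta|=1$ and real $r$, write $\Phi(u_*+r\theta)=t_*+r^2E(r,\theta)$. Then $E\ge1/2$ and $E(-r,\theta)=E(r,-\theta)$. The function $\rho=r\sqrt E$ has $2\ell+1$ bounded derivatives in $r$, and $\partial_r\rho\ge c$ by convexity. With its inverse $r=r(\rho,\theta)$, take
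$$F(\rho)=\int_{\mathbb S^{q-1}}A(u_*+r\theta)\,E^{-(q-1)/2}\,\partial_\rho r\,d\theta .\qquad\blacksquare$$

Let $x\in\mathbb X\in\mathcal M$ and $y=x+u+g_x(u)$. If $v=v_T+v_\perp$ is split into tangential and normal parts, then
$$|y-x|^2+2v\cdot(y-x)=\phi(u)+2v_T\cdot u,\qquad \phi(u)=|u|^2+|g_x(u)|^2+2v_\perp\cdot g_x(u).\tag{5.1}$$
Fix $r_1\le1/\Lambda$, independent of $Q$, so that $D^2\phi\ge I$ for $|u|,|v|<r_1$. Fix a smooth cutoff $\chi_1(u)$, supported in $|u|<r_1$ and equal to $1$ for $|u|\le r_1/2$. If $\|f\|_\gamma\le1$ and $\varphi$ vanishes on $(r_1/2,\infty)$, Lemma 5.1 with $v=0$ gives
$$\int_{\mathbb X}\varphi(|y-x|)f(y)\,d\mu=\int_0^\infty\varphi(r)F(r)r^{q-1}dr,\qquad \|F\|_{C^\gamma}\le c,\quad F(0)=|\mathbb S^{q-1}|f(x).\tag{5.2}$$

Our test manifolds will be images of two fixed manifolds in $\mathbb R^{q+1}$ under diffeomorphisms of $\mathbb R^Q$. On bounded sets, these maps and their inverses have derivatives up to order $2\ell+3$ bounded in terms of $q,\gamma$ alone. By the inverse function theorem, the images belong to $\mathcal M$ if $\Lambda_0$ is large, and Hölder norms change by bounded factors.

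### 5.2 Matrices and integral geometry

If a $2N\times2N$ matrix $A$ has rank at most $N$, restriction to its kernel shows that
$$\sum_{i,j}|A_{ij}-\delta_{ij}|^2\ge N.\tag{5.3}$$

Give $\mathbb S^{Q-1}$ its uniform probability measure, and let $S$ be a uniformly random great $q$-sphere in it. Define
$$T_\varphi g(x)=\mathbb E_{S\ni x}\int_S g(y)\varphi(x\cdot y)\,d\mu(y),$$
where the average is over the great $q$-spheres through $x$. The constant in the next lemma is independent of $Q$.

**Lemma 5.2.** *Let $Q\ge q+3$. Let $\varphi\ge0$ be continuous, even, and positive definite on $\mathbb S^q$, with $\varphi(1)=1$. Put $m=T_\varphi1$. Then*
$$\|T_\varphi g\|_2^2\le c\,m\ \mathbb E_S\Big(\int_Sg\,d\mu\Big)^2 .$$

*Proof.* Let $\lambda=(Q-2)/2$ and $\nu=(q-1)/2$. On harmonics of degree $n$, the eigenvalue of $T_\varphi$ is
$$t_n(\varphi)=\frac1{C_n^\lambda(1)}\int_{\mathbb S^q}C_n^\lambda(y_1)\varphi(y_1)\,d\mu(y).$$
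It vanishes for odd $n$, and $|t_n(\varphi)|\le m$. Let $n$ be even. Gegenbauer's connection formula [5, (18.18.16)] states that
$$C_n^\lambda=\sum_{k=0}^{n/2}d_kZ_{n-2k},\qquad d_k=\frac{(\lambda)_{n-k}(\lambda-\nu)_k}{(\nu+1)_{n-k}\,k!},$$
where $Z_j=\frac{\nu+j}{\nu}C_j^\nu$ (a limit if $\nu=0$) is the reproducing kernel for harmonics of degree $j$ on $\mathbb S^q$. With $a=\lambda-\nu-1\ge0$,
$$\frac{d_{k+1}}{d_k}=\frac{1+a/(k+1)}{1+a/(\nu+n-k)}\ge1\qquad(k+1\le n/2).$$
By Schoenberg's theorem [19], the numbers $|\mathbb S^q|^{-1}\int Z_j\varphi\,d\mu$ are nonnegative, with sum $\varphi(1)=1$. Hence
$$0\le t_n(\varphi)\le|\mathbb S^q|\,d_{n/2}/C_n^\lambda(1)=t_n(1).$$
Thus $t_n(\varphi)^2\le m\,t_n(1)$. Finally, $\langle T_1g,g\rangle=|\mathbb S^q|^{-1}\mathbb E_S(\int_Sg\,d\mu)^2$. $\blacksquare$

We also use two classical facts. Write $|D|$ for the Fourier multiplier $|\lambda|$ on $\mathbb R$. The Fourier slice theorem gives
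$$\Big\|\int_{\mathbb S^{q-1}}g_\theta(\theta\cdot v)\,d\theta\Big\|_{L^2(\mathbb R^q,dv)}^2\le c\int_{\mathbb S^{q-1}}\big\||D|^{-(q-1)/2}g_\theta\big\|_2^2\,d\theta.\tag{5.4}$$
For $d\ge3$, let $\mathcal Fw(\omega)$ be the integral of $w$ over $\mathbb S^{d-1}\cap\omega^\perp$. On harmonics of even degree $j$, the eigenvalue of this Funk transform has modulus comparable to $(1+j)^{-(d-2)/2}$. For smooth even $w$, the operator
$$\mathcal T_wg(x)=\int_{\mathbb S^{d-1}}w(\theta)\int_{\mathbb R}g(x+u\theta)\,du\,d\theta\tag{5.5}$$
has Fourier multiplier $2\pi\,\mathcal Fw(\xi/|\xi|)/|\xi|$.

### 5.3 One-sided profiles

Let $\mathcal H$ be the Hilbert transform. Put $\mathcal L=\partial^{q-1}$ if $q$ is even, and $\mathcal L=\mathcal H\partial^{q-1}$ if $q$ is odd. In both cases $\mathcal L$ is skew-adjoint and homogeneous of order $q-1$.

**Lemma 5.3.** *There is a smooth radial $W$ on $\mathbb R^Q$, supported in $|v|\le r_1/8$, whose one-dimensional marginal $W_1$ has the following properties. The function $P=-\mathcal LW_1$ vanishes on an interval $[-u_0,u_0]$ with $0<u_0\le r_1/8$, is $O(1/|u|)$, and satisfies*
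$$2^{-q}|\mathbb S^{q-1}|\int_0^\infty P(u)\frac{du}u=1.\tag{5.6}$$

*Proof.* By the Paley–Wiener theorem, every even $W_1\in C_c^\infty$ is the marginal of a smooth radial function with the same radius of support. It suffices to make the integral in (5.6) nonzero.

For even $q$, take a nonzero $W_1$ that is constant near $0$ and nonincreasing on $(0,\infty)$. The integral equals $-(q-2)!\int_0^\infty W_1'(u)u^{1-q}du>0$.

For odd $q$, mollify $(a^2-u^2)_+^{-1/2}$, $a=r_1/16$, with a narrow even nonnegative bump. The Hilbert transform of the original function vanishes on $(-a,a)$, so $P$ vanishes near $0$. Since $\mathcal H^2=-I$, the integral is a nonzero multiple of $W_1^{(q-1)}(0)>0$. $\blacksquare$

Fix $\eta\in C^\infty$ supported in $[1,2]$, with integral $1$ and vanishing moments of orders $1,\dots,2\ell$. Put
$$\eta_\delta=\delta^{-1}\eta(\cdot/\delta),\qquad \psi=\mathcal L(\eta_1-\eta_2),\qquad\psi_\delta=\delta^{-q}\psi(\cdot/\delta)=\mathcal L(\eta_\delta-\eta_{2\delta}).$$
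Both $\psi$ and $\tilde\psi=|D|^{-(q-1)/2}\psi$ arise from $\eta_1-\eta_2$ by homogeneous multipliers of nonnegative order. They are therefore smooth and $O(|t|^{-2\ell-2})$, and their moments of orders $0,\dots,2\ell$ vanish.

**Lemma 5.4.** *For $a\ge0$ and integers $0\le j<\ell$, we have $\int\psi(t)(t+a)_+^{q/2-1+j}dt=0$.*

*Proof.* If $q$ is even, $\psi$ is supported in $[1,4]$, where the second factor is a polynomial. If $q$ is odd, write the exponent as $i-1/2$. Then $\psi=\partial^i\mathcal H\Theta$, where $\Theta$ is a derivative or an iterated primitive of $\eta_1-\eta_2$, still supported in $[1,4]$. Integration by parts reduces the integral to a multiple of $\int\Theta\,\mathcal H[(\cdot+a)_+^{-1/2}]$. This vanishes because $\mathrm{p.v.}\int_0^\infty u^{-1/2}(t-u)^{-1}du=0$ for $t>0$. $\blacksquare$

## 6. Approximation by spherical shells

In this section $x\in\mathbb X\in\mathcal M$, $\|f\|_\gamma\le1$, and $0<\delta\le\delta_0:=u_0^2/4$. Define the smooth radial function
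$$k_\delta(z)=\int_{\mathbb R^Q}W(v)\,\big(\mathcal L(\eta_\delta*\eta_\delta)\big)(|z|^2+2v\cdot z)\,dv .$$
Also let $k_*(z)=(2|z|)^{-q}P(|z|/2)$. This is smooth because it vanishes near $0$.

**Proposition 6.1.** *We have $\left|\int_{\mathbb X}(k_\delta+k_*)(y-x)f(y)\,d\mu-f(x)\right|\le C\delta^\gamma$.*

*Proof.* Pass to the marginal $W_1$ and move $\mathcal L$ onto it. With $r=|z|>0$, this gives
$$k_\delta(z)=(2r)^{-q}\int P\Big(\frac\tau{2r}-\frac r2\Big)(\eta_\delta*\eta_\delta)(\tau)\,d\tau.\tag{6.1}$$
For $0<\tau\le u_0^2$, consider
$$I(\tau)=\int_{\mathbb X}(2r)^{-q}P\Big(\frac\tau{2r}-\frac r2\Big)f(y)\,d\mu,\qquad r=|y-x|.$$
The part with $r>u_0$ is smooth in $\tau$, with bounded derivatives, and its value at $\tau=0$ is $-\int k_*(y-x)f\,d\mu$. In the part with $r\le u_0$, use (5.2) and substitute $u=\tau/(2r)-r/2$. Only $u\ge u_0$ contributes, and we get
$$2^{-q}\int_{u_0}^\infty P(u)\,F\big(\sqrt{u^2+\tau}-u\big)\frac{du}{\sqrt{u^2+\tau}}.$$
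This has bounded $C^\gamma$ norm on $[0,u_0^2]$, and equals $f(x)$ at $\tau=0$ by (5.6). Taylor's formula and the moments of $\eta_\delta*\eta_\delta$ complete the proof. $\blacksquare$

We now sample the difference $k_\delta-k_{2\delta}$. Let $w$ be uniform in $B=B(0,\Lambda+1)$, let $\zeta$ be independent and uniform in $[0,1]$, and put $t_j=(j+\zeta)\delta$. Define
$$L_\delta(x,y)=|B|\,W(x-w)\sum_{j\in\mathbb Z}\delta\,(\eta_\delta+\eta_{2\delta})(t_j-|x-w|^2)\ \psi_\delta(|y-w|^2-t_j).\tag{6.2}$$
Only $t_j\in[0,1]$ can contribute, so $L_\delta$ is a scheme of size at most $C/\delta$. Since $(\eta_\delta+\eta_{2\delta})*(\eta_\delta-\eta_{2\delta})=\eta_\delta*\eta_\delta-\eta_{2\delta}*\eta_{2\delta}$,
$$\mathbb EL_\delta(x,y)=(k_\delta-k_{2\delta})(y-x).\tag{6.3}$$

**Proposition 6.2.** *We have*
$$\mathbb E\Big|\int_{\mathbb X}L_\delta(x,y)f(y)\,d\mu\Big|^2\le C\delta^{1+2\gamma-\kappa_0},$$
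*with an extra factor $\log^2(1/\delta)$ if $\gamma=q/2-1$.*

*Proof.* For fixed $x$, at most four terms of (6.2) are nonzero. It therefore suffices to bound $\int_{|v|\le r_1/8}|G(v)|^2dv$, uniformly for $\delta\le\tau\le4\delta$, where
$$G(v)=\int_{\mathbb X}\psi_\delta\big(|y-x|^2+2v\cdot(y-x)-\tau\big)f(y)\,d\mu .$$
For $|y-x|\ge r_1/2$ the argument of $\psi_\delta$ is bounded below by a positive constant. Inserting the cutoff $\chi_1$ thus changes $G$ by $O(\delta^{2\ell+2-q})$. By (5.1), what remains is
$$G[A](v)=\int\psi_\delta(\phi(u)+2v_T\cdot u-\tau)A(u)\,du,\qquad A=\chi_1fJ,$$
where $J$ is the volume density. Let $A_0$ be $\chi_1$ times the Taylor polynomial of $fJ$ at $0$, of degree $\lceil\gamma\rceil-1$. A dyadic partition of unity gives
$$A=A_0+\sum_RA_R,\qquad\|A_R(R\,\cdot)\|_{C^\gamma}\le CR^\gamma,$$
where $R=\sqrt\delta,2\sqrt\delta,4\sqrt\delta,\dots$ and $R\le2$. The first $A_R$ is supported in $|u|\le2\sqrt\delta$, and the others in $R/2\le|u|\le2R$.

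*The smooth part.* The function $\phi(u)+2v_T\cdot u$ vanishes at $0$ and is positive for $|u|>r_1/2$. It therefore has an interior minimum $t_*\le0$. By Lemma 5.1 with $\beta=2\ell$,
$$G[A_0]=\frac12\int\psi_\delta(t-a)\,t_+^{q/2-1}F(\sqrt t)\,dt,\qquad a=\tau-t_*\ge0.$$
Since $F$ is even, Taylor's formula gives
$$t_+^{q/2-1}F(\sqrt t)=\sum_{j<\ell}\alpha_jt_+^{q/2-1+j}+\mathcal R(t),$$
where $\mathcal R$ is $\ell-1$ times continuously differentiable on $\mathbb R$ and $|\mathcal R^{(\ell-1)}(t)|\le C|t|^{q/2}$. Lemma 5.4 annihilates the sum. Expanding $\mathcal R$ at $a$ gives $|G[A_0]|\le C\delta^{\ell-q}\le C\delta^\gamma$.

*The dyadic parts.* Fix $v_\perp$. We claim that
$$\|G[A_R]\|_{L^2(dv_T)}^2\le C\delta^{1-q+2\gamma}R^{q-2-2\gamma}.\tag{6.4}$$
For $R=\sqrt\delta$, Fourier inversion of $\psi$, Minkowski's inequality and Plancherel's theorem give
$$\|G[A_R]\|_2\le C\delta^{-q/2}\|A_R\|_2\int|\hat\psi(\lambda)||\lambda|^{-q/2}d\lambda\le C\delta^{\gamma/2-q/4},$$
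which is (6.4).

For larger $R$, apply (5.4) to
$$g_\theta(b)=\int_0^\infty\psi_\delta(\phi(r\theta)+2rb-\tau)A_R(r\theta)r^{q-1}dr .$$
Put $r=R\rho$ and $\varepsilon=\delta/R^2$. Then
$$(|D|^{-(q-1)/2}g_\theta)(Rb)=\delta^{-(q+1)/2}R^{(q+1)/2+\gamma}\int_{1/2}^2\tilde\psi(\varphi(\rho)/\varepsilon)\,U(\rho)\,d\rho,$$
where $U$ is supported in $[1/2,2]$, $\|U\|_{C^\gamma}\le C$, and $\varphi(\rho)=R^{-2}(\phi(R\rho\theta)-\tau)+2\rho b$.

The last integral is at most $C\varepsilon^{1+\gamma}/(1+|b|)$ in modulus. For $|b|$ larger than a constant, this follows from $|\varphi|\ge|b|/2$ and the decay of $\tilde\psi$. For the remaining $b$, the function $\varphi$ has bounded derivatives, and convexity gives
$$\rho\varphi'(\rho)-\varphi(\rho)\ge\rho^2/2\ge1/8 .$$
We can thus split $U$ smoothly into boundedly many pieces, on each of which either $|\varphi|\ge1/C$ or $\varphi'\ge1/C$. In the first case use the decay of $\tilde\psi$. In the second take $\varphi$ as the variable and use the vanishing moments.

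Squaring and integrating gives the bound $C\delta^{-q-1}R^{q+2+2\gamma}\varepsilon^{2+2\gamma}$, which is (6.4).

Finally, sum the square roots of (6.4). The sum is geometric unless $\gamma=q/2-1$. The extreme values of (6.4) are of orders $\delta^{\gamma-q/2}$ and $\delta^{1-q+2\gamma}$, and the larger of these is $\delta^{1+2\gamma-\kappa_0}$. $\blacksquare$

## 7. Proofs of the theorems in Section 3

### 7.1 Upper bounds

*Proof of the upper bound in Theorem 3.1.* Choose $\alpha_1,\dots,\alpha_\ell$ with $\sum_i\alpha_i=1$ and $\sum_i\alpha_ii^k=0$ for $1\le k<\ell$. For $h\le1$ and a standard Gaussian vector $w\in\mathbb R^Q$, let
$$K_w(x,y)=\sum_{i=1}^\ell\alpha_i(2\pi i^2h^2)^{-q/2}\cos\frac{w\cdot(x-y)}{ih}.$$
This scheme has size $2\ell$. Its mean is the corresponding combination of Gaussians, whose error is at most $ch^\gamma$ by (5.2) and Taylor's formula. Also, for $s=h,2h,\dots,\ell h$,
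$$\mathbb E\Big|\int_{\mathbb X}e^{\mathrm iw\cdot y/s}f\,d\mu\Big|^2\le\iint e^{-|y-y'|^2/(2s^2)}d\mu\,d\mu\le ch^q .$$
The average of $\lfloor N/2\ell\rfloor$ independent copies therefore has $e(K)^2\le c(h^{2\gamma}+h^{-q}/N)$. Take $h=N^{-1/(2\gamma+q)}$. If $N<2\ell$, take $K=0$. $\blacksquare$

*Proof of Theorem 3.2.* Let $\delta_j=2^{-j}\delta_0$, and choose $J\ge1$ so that $h=\delta_J$ is comparable to $N^{-1/\kappa}$. Put
$$Z=\sum_{j=1}^J\delta_j^{\gamma-\kappa_0/2},\qquad R_j=\big\lceil N\delta_j^{1+\gamma-\kappa_0/2}/Z\big\rceil .$$
The fixed smooth kernel $(k_{\delta_0}+k_*)(y-x)$ is within $C/N$, on $B(0,\Lambda)^2$, of a trigonometric kernel $K_0$ of size $N$. Let $K$ be $K_0$ plus the sum, over $1\le j\le J$, of the average of $R_j$ copies of $L_{\delta_j}$. All copies are independent.

The size of $K$ is at most $C(N+1/h)\le CN$. By (6.3) and Propositions 6.1 and 6.2,
$$e(K)^2\le Ch^{2\gamma}+CN^{-2}+C\sum_j\delta_j^{1+2\gamma-\kappa_0}/R_j\le C(h^{2\gamma}+Z^2/N).$$
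If $\kappa_0>2\gamma$, then $Z\le Ch^{\gamma-\kappa_0/2}$. If $\kappa_0<2\gamma$, then $Z\le C$. In both cases $Z^2/N\le Ch^{2\gamma}$. If $\kappa_0=2\gamma$, that is, if $\gamma=q/2+1$, then $Z=J$. For $\gamma=q/2-1$ the logarithm comes from Proposition 6.2. Rescaling $N$ by a constant completes the proof. $\blacksquare$

### 7.2 Lower bounds with constants independent of $Q$

In Sections 7.2 and 7.3, $K$ is a scheme of size $N$ with $\epsilon=e(K)<\infty$.

*Proof of the lower bound in Theorem 3.1.* Let $\vartheta=1/48$. Fix a smooth even $\chi$ with $\chi(\cos t)=0$ for $0\le t\le\vartheta$, and $\chi(\cos t)=1$ for $2\vartheta\le t\le\pi/2$. We first show that, for every $x\in\mathbb S^{Q-1}$ and every great $q$-sphere $S$,
$$\mathbb E\Big|\int_SK(x,y)\chi(x\cdot y)\,d\mu(y)\Big|^2\le c\epsilon^2.\tag{7.1}$$
By a partition of unity with at most $c$ terms, we may replace $\chi(x\cdot y)$ by a smooth $f$ supported in $S\cap B(y_0,\vartheta/4)$, where $y_0\in S$ and $|x-y_0|\ge\vartheta/2$.

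Let $\beta$ be smooth, equal to $0$ on $[0,\vartheta/4]$ and to $1$ on $[\vartheta/2,\infty)$. Consider the time-one flow of the vector field $y\mapsto\beta(|y-y_0|)(x+y_0)$. It fixes $B(y_0,\vartheta/4)$ pointwise. It takes $-y_0$ to $x$, since the segment between these points stays at distance at least $|x-y_0|$ from $y_0$. The image of $S$ is thus a manifold in $\mathcal M$ that contains $x$ and the support of $f$. As $f(x)=0$, (7.1) follows.

Next fix a smooth, radial, nonnegative, positive definite $\Psi$ on $\mathbb R^{q+1}$, supported in the unit ball, with $\Psi(0)=1$. For $h\le\vartheta/2$, define $\varphi$ by
$$\varphi(x\cdot y)=\Psi((x-y)/h)+\Psi((x+y)/h),\qquad x,y\in\mathbb S^q .$$
It satisfies the hypotheses of Lemma 5.2 with $m\le ch^q$.

Take independent uniform points $x_1,\dots,x_{2N}\in\mathbb S^{Q-1}$, and put $A_{ij}=T_\varphi[K(x_i,\cdot)](x_j)$. This matrix has rank at most $N$. Testing $K$ on great spheres through $x_i$ gives
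$$\mathbb E|A_{ii}-1|^2\le c\epsilon^2h^{-2\gamma}.$$

Let $\mathcal E$ be the event that $|x_i\cdot x_j|\le\cos3\vartheta$ for all $i\ne j$. Two antipodal caps of angular radius $t$ have total measure at most $\sin^{Q-1}t$. Hence $\mathcal E$ fails with probability at most $2N^2\,16^{1-Q}\le1/2$. On $\mathcal E$, an off-diagonal entry is unchanged if $K(x_i,y)$ is multiplied by $\chi(x_i\cdot y)$. Lemma 5.2 and (7.1) then give
$$\mathbb E\big(1_{\mathcal E}|A_{ij}|^2\big)\le c\epsilon^2h^q,\qquad i\ne j.$$
Multiplying (5.3) by $1_{\mathcal E}$ and taking expectations, we obtain
$$1\le c\epsilon^2(h^{-2\gamma}+Nh^q).$$
Take $h=(\vartheta/2)N^{-1/(2\gamma+q)}$. $\blacksquare$

*Proof of Theorem 3.3(a).* On $\mathbb S^q$, take $2N$ separated bumps $f_j$ of radius $cN^{-1/q}$, with centers $x_j$ and $f_j(x_j)=1$. Put $A_{ij}=\int K(x_i,y)f_j(y)\,d\mu$. Testing on $\sum_j\pm f_j$ with random signs gives $\sum_j\mathbb E|A_{ij}-\delta_{ij}|^2\le c\epsilon^2N^{2\gamma/q}$ for each $i$. Now apply (5.3). $\blacksquare$

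### 7.3 Saturation

We first reduce to curves. Write $\mathbb R^Q=\mathbb R^d\times\mathbb R^{q-1}$, where $d=Q-q+1\ge3$. Fix a smooth $\beta$ supported in $(-1,1)^{q-1}$ with $\beta(0)=1$. For $x,y\in\mathbb R^d$, put
$$\tilde b_j(y)=\int b_j(y,y')\beta(y')\,dy',\qquad K_x(y)=\sum_ja_j(x,0)\tilde b_j(y).$$
There is no integration if $q=1$.

Let $\Gamma(u)=x+u\theta+uz_1+u^2z_2$, where $|x|\le1$, $|\theta|=1$, and $z_1,z_2\perp\theta$ have length at most $40$. For $f$ supported in $(-1,1)$,
$$\mathbb E\Big|\int K_x(\Gamma(u))f(u)\,du-\frac{f(0)}{|\Gamma'(0)|}\Big|^2\le C\epsilon^2\|f\|_{C^\gamma}^2.\tag{7.2}$$
Indeed, start with a fixed closed hypersurface of $\mathbb R^{q+1}$ that contains a flat cube $[-1,1]^q$. A rigid motion and a quadratic shear map this cube onto $\Gamma([-1,1])\times[-1,1]^{q-1}$. On the resulting manifold, test $K$ with $f(u)\beta(y')/|\Gamma'(u)|$.

Let $r>0$ be smaller than a constant depending on $d$, and let $\sigma=r^3$. The constants below do not depend on $r$. Fix a smooth $\chi$ supported in the unit ball of $\mathbb R^d$ and equal to $1$ on $B(0,1/2)$, and put $\chi_p=\chi((\cdot-p)/\sigma)$. For $\Omega\subset\mathbb S^{d-1}$, let $\mathsf m_p(\Omega)$ be the symmetric matrix of the quadratic form
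$$a\in\mathbb R^N\ \longmapsto\ \int_{\xi/|\xi|\in\Omega}\Big|\sum_ja_j\widehat{\chi_p\tilde b_j}(\xi)\Big|^2\frac{d\xi}{|\xi|^2}.$$
For any symmetric matrix $\mathsf m$, write $\mathsf m[x]$ for the value of its form at the vector $(a_j(x,0))_j$. The directions at $p'$ that can be controlled from $p$ are
$$V(p,p')=\{\omega\in\mathbb S^{d-1}:|\omega\cdot(p'-p)|\le3|p'-p|^2\}.$$

**Lemma 7.1.** *If $|p|\le1/2$, $|x-p|\le\sigma$ and $r\le|p'-p|\le1/100$, then*
$$\mathbb E\,\mathsf m_{p'}(V(p,p'))[x]\le C\epsilon^2\sigma^dr^{-22\gamma-9}.$$

*Proof.* Use coordinates $(u,z)\in\mathbb R\times\mathbb R^{d-1}$ in which $x=0$ and $p'=(t,0)$. Frequencies with direction in $V(p,p')$ satisfy $|\xi_1|\le5t|\xi|$. Let $\Phi(u,z)=(u,uz/t)$ and $g=(\chi_{p'}K_x)\circ\Phi$. The function $g$ is supported in $B(p',2\sigma)$.

For $|v|\le40t$, the line $u\mapsto(u,z+(u-t)v)$ meets this ball only if $|z|\le3\sigma$. In that case its image under $\Phi$ is a parabola $\Gamma$ admissible in (7.2). Apply (7.2) with $f(u)=\chi_{p'}(\Gamma(u))e^{-\mathrm i\lambda u}$, which vanishes at $0$. Plancherel's theorem in $z$ gives
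$$\mathbb E\int_{\mathbb R^{d-1}}|\hat g(\lambda-v\cdot\zeta,\zeta)|^2d\zeta\le C\Delta(1+|\lambda|)^{2\gamma},\qquad \Delta=\epsilon^2\sigma^{d-1-2\gamma}.$$
Taking $v=0$ and integrating in $\lambda$ yields $\mathbb E\|g\|_{H^{-\gamma-1}}^2\le C\Delta$. Taking $\lambda=0$ and averaging in $v$ yields
$$\mathbb E\int_{|\nu_1|\le10t|\nu|}|\hat g(\nu)|^2\,|\nu|^{-1}d\nu\le C\Delta .$$
Write $g=g_1+g_2$, where $\hat g_1$ is the restriction of $\hat g$ to $\{|\nu_1|\le10t|\nu|\}\cup\{|\nu|\le r^{-8}\}$. The two estimates give $\mathbb E\|g_1\|_{H^{-1}}^2\le C\Delta r^{-16\gamma}$.

With $\tilde\chi=\chi((\cdot-p')/(4\sigma))$, we have
$$\chi_{p'}K_x=(\tilde\chi g_1)\circ\Phi^{-1}+(\tilde\chi g_2)\circ\Phi^{-1}.$$
On the support of $\tilde\chi$, $\|D\Phi-I\|\le8\sigma/t\le t$. By duality, the first term has $H^{-1}$ norm at most $C\sigma^{-1}\|g_1\|_{H^{-1}}$. Since it has bounded support and $d\ge3$, the same bound holds for the norm with weight $|\xi|^{-2}$. Its contribution is therefore at most $C\Delta\sigma^{-2}r^{-16\gamma}$, which is the asserted bound.

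The Fourier transform of the second term is $(2\pi)^{-d}\int\hat g_2(\nu)I(\xi,\nu)\,d\nu$, where
$$I(\xi,\nu)=\int\tilde\chi(y)\det D\Phi(y)\,e^{\mathrm i(\nu\cdot y-\xi\cdot\Phi(y))}dy .$$
Let $|\xi_1|\le5t|\xi|$, $|\nu_1|>10t|\nu|$ and $|\nu|>r^{-8}$. The vector $\xi'=D\Phi^{T}\xi$ satisfies $|\xi'_1|\le7t|\xi'|$, so $|\nu-\xi'|\ge t(|\xi|+|\nu|)/C$. In the variable $(y-p')/\sigma$, the phase is quadratic, with gradient at least $L/C$ and second derivatives at most $CL$, where
$$L=\sigma t(|\xi|+|\nu|)\ge\tfrac12(|\xi|+|\nu|)^{1/2}.$$
Integration by parts shows that $I$ decays faster than every power of $|\xi|+|\nu|$, uniformly in $r$. The contribution of the second term is thus at most $C\,\mathbb E\|g\|_{H^{-\gamma-1}}^2\le C\Delta$. $\blacksquare$

Let $B_0=B(0,10^{-3})\subset\mathbb R^d$, and define
$$\mathsf m_{p,\omega}=r^{1-d}\,\mathsf m_p(\{\omega':|\omega'-\omega|\le r\}),\qquad \mathsf M_p=\frac1\sigma\int_{r\le|p'-p|\le1/100}\frac{\mathsf m_{p'}(V(p,p'))}{|p'-p|^{d-1}}\,dp'.$$
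Lemma 7.1 bounds $\mathsf M_p[x]$. The next lemma shows that, when $N$ is small, $\mathsf M_p$ also controls most directions at $p$ itself.

**Lemma 7.2.** *There is an integer $n\ge r^{1-d}/C$ such that, for every realization of $K$ and every $\iota>0$, the function*
$$\lambda(p,\omega)=\operatorname{tr}\Big[\big(\mathsf m_{p,\omega}+n(\mathsf M_p+\iota I)\big)^{-1}\mathsf m_{p,\omega}\Big]$$
*satisfies $\int_{B_0}\int_{\mathbb S^{d-1}}\lambda\,d\omega\,dp\le CN/n$.*

*Proof.* We sample points and normals from a random hypersurface. Choose the following independently and uniformly:

- an orthogonal $d\times d$ matrix $O$;
- a symmetric $(d-1)\times(d-1)$ matrix $H$ with $\|H\|\le1$, a vector $b\in\mathbb R^{d-1}$ with $|b|\le1$, and $b_0\in[-1,1]$;
- points $u_i\in\mathbb R^{d-1}$ with $|u_i|<10^{-3}$, and numbers $\zeta_i\in[0,\sigma]$.

Put $g(u)=b_0+b\cdot u+\frac12u^THu$ and $p_i=O(u_i,g(u_i)+\zeta_i)$. Let $\omega_i$ be the unit vector along $O(-\nabla g(u_i),1)$. The pairs $\pi_i=(p_i,\omega_i)$ are exchangeable, and have three further properties.

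(i) *The density of $\pi_1$ is at least $1/C$ on $B_0\times\mathbb S^{d-1}$.* Given $O,H,\zeta_1$, the variables $u_1,b,b_0$ give such a bound when $O^{-1}\omega_1$ lies in a fixed polar cap. Now average over $O$.

(ii) *On the set $|p_2-p_1|\ge r$, the density of $(\pi_1,\pi_2)$ is at most $C\sigma^{-1}|p_2-p_1|^{1-d}$.* On this set $|u_2-u_1|\ge|p_2-p_1|/2$. Given $O,u_1,u_2$, the difference of slopes $H(u_2-u_1)$ has density at most $C|u_2-u_1|^{1-d}$. Then $b$, $b_0$ and $\zeta_2$ successively give $\nabla g(u_1)$ and the two heights conditional densities at most $C$, $C$ and $1/\sigma$.

(iii) *Always $|p_2-p_1|\le1/100$. If $|p_2-p_1|\ge r$, the cap of radius $r$ about $\omega_2$ lies in $V(p_1,p_2)$.* This follows from $|\omega_2\cdot(p_2-p_1)|\le\frac12|u_2-u_1|^2+\sigma$.

Together these give, in the order of symmetric matrices,
$$\mathbb E\big(\mathsf m_{\pi_2}1_{|p_2-p_1|\ge r}\mid\pi_1\big)\le C\,\mathsf M_{p_1}\qquad(p_1\in B_0).$$
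Given $\pi_1$, the probability that $|p_j-p_1|<r$ is at most $Cr^{d-1}$. Choose $n$ comparable to $r^{1-d}$ so that the event $\mathcal E=\{|p_j-p_1|\ge r\text{ for }2\le j\le n\}$ has conditional probability at least $1/2$.

Let $Y=\iota I+\sum_{j=2}^n\mathsf m_{\pi_j}$. For $p_1\in B_0$, we then have $\mathbb E(Y\mid\pi_1,\mathcal E)\le Cn(\mathsf M_{p_1}+\iota I)$. On the other hand,
$$\sum_{i=1}^n\operatorname{tr}\big[(\mathsf m_{\pi_1}+Y)^{-1}\mathsf m_{\pi_i}\big]\le N .$$
By exchangeability, the first term has expectation at most $N/n$. This term is a convex, decreasing function of $Y$. Jensen's inequality conditional on $\pi_1$ and $\mathcal E$, followed by (i), proves the lemma. $\blacksquare$

*Proof of Theorem 3.3(b).* Write $\operatorname{av}$ for the average over $x\in B(p,\sigma/2)$, and put
$$D_p(x)^2=\int_{\mathbb S^{d-1}}\Big|\int_{\mathbb R}(\chi_pK_x)(x+u\theta)\,du-1\Big|^2d\theta .$$
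By (7.2), $\mathbb ED_p(x)^2\le C\epsilon^2\sigma^{-2\gamma}$ for these $x$. Integrate this bound, and the bound for $\mathsf M_p[x]$ from Lemma 7.1, over $x$ and over $p\in B_0$. By Markov's inequality, we can fix a realization of $K$ for which both integrated bounds hold. Since $\epsilon>0$ by part (a), the second remains true with $\mathsf M_p+\iota I$ if $\iota$ is small enough.

Lemma 7.2 and Markov's inequality now give $p\in B_0$ such that, with $\mathsf M=\mathsf M_p+\iota I$,
$$\operatorname{av}D_p^2\le C\epsilon^2r^{-6\gamma},\qquad\operatorname{av}\mathsf M[x]\le C\epsilon^2\sigma^dr^{-22\gamma-12},\qquad\int\lambda(p,\omega)\,d\omega\le CN/n.\tag{7.3}$$

The set $\mathcal B=\{\omega:\lambda(p,\omega)>1/2\}$ is symmetric, and has measure at most $CNr^{d-1}$. Take $r$ to be a small constant multiple of $N^{-1/(d-1)}$, so that $\mathcal B$ occupies at most half of the sphere.

If $s_i$ are the eigenvalues of $(n\mathsf M)^{-1}\mathsf m_{p,\omega}$, then $\lambda=\sum s_i/(1+s_i)$. Outside $\mathcal B$ all $s_i\le1$, so $\sum s_i\le2\lambda$. Hence
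$$\int_{\mathcal B^c}\operatorname{tr}(\mathsf M^{-1}\mathsf m_{p,\omega})\,d\omega\le CN.\tag{7.4}$$

Let $\varphi$ be the convolution of $1_{\mathcal B^c}$ with a standard nonnegative zonal mollifier of radius $r$, and let $w=\mathcal F^{-1}\varphi$. Then
$$\int w\,d\theta\ge1/C,\qquad\|w\|_2\le C\|\varphi\|_{H^{(d-2)/2}}\le Cr^{-(d-2)/2}\le C\sqrt N .$$
Moreover,
$$\varphi(\omega')^2\le\varphi(\omega')\le Cr^{1-d}\int_{\mathcal B^c}1_{|\omega-\omega'|\le r}\,d\omega .$$
Consider the vector $\mathbf t(x)=(\mathcal T_w(\chi_p\tilde b_j)(x))_j$. The multiplier formula for (5.5), Plancherel's theorem and (7.4) give
$$\int_{\mathbb R^d}\mathbf t(x)^T\mathsf M^{-1}\mathbf t(x)\,dx\le CN .$$

For $x\in B(p,\sigma/2)$, two applications of the Cauchy–Schwarz inequality give
$$\int w\,d\theta\le\|w\|_2D_p(x)+|\mathcal T_w(\chi_pK_x)(x)|\le\|w\|_2D_p(x)+\big(\mathsf M[x]\ \mathbf t(x)^T\mathsf M^{-1}\mathbf t(x)\big)^{1/2}.$$
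Average over $x$ and use (7.3). The powers $\sigma^d$ cancel, and we obtain
$$1\le C\epsilon\sqrt N\,r^{-11\gamma-6}.$$
Since $d-1=Q-q$, this is the assertion. $\blacksquare$

### 7.4 Noisy data

*Proof of Theorem 3.4.* (a) Given $\|g\|_\gamma\le1$, take $y_i$ uniform on $\mathbb X$ and $z_i=\mu(\mathbb X)g(y_i)/\Lambda$. Then $ff_0=g/\Lambda$. Jensen's inequality conditional on $K$ gives $e(K)\le\Lambda AM^{-\gamma/(2\gamma+q)}$. Either the size exceeds $M$, or Theorem 3.1 applies and gives the claim.

(b) Use the scheme from the proof of Theorem 3.2 with $N=\lceil M^{\kappa/(2\gamma+q)}\rceil$, so that $h$ is comparable to $M^{-1/(2\gamma+q)}$. Sampling adds at most $CM^{-1}\mathbb E\int K(x,y)^2d\mu(y)$ to the mean square error. It suffices to bound this expectation by $Ch^{-q}$.

By definition, $|k_h|\le Ch^{-q}$. By (6.1), $k_h(z)$ vanishes for $2h/u_0\le|z|\le u_0$ and is bounded for $|z|\ge u_0$. Hence $\int(\mathbb EK)^2d\mu\le Ch^{-q}$.

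From (6.2), $\mathbb EL_\delta(x,y)^2\le C\delta^{1-2q}/|x-y|$, which is integrable on $\mathbb X$ when $q\ge2$. Using $Z\le CN^{1/2}h^\gamma$ and $\kappa\ge\kappa_0\ge q$, the integrated variance of $K$ is at most
$$C\sum_j\delta_j^{1-2q}/R_j\le CN^{-1}Zh^{\kappa_0/2-\gamma-2q}\le Ch^{\kappa_0-2q}\le Ch^{-q}.\qquad\blacksquare$$

## 8. Proof of the theorem in Section 4

We modify the scheme in the proof of Theorem 3.2. Each factor depending on $x$ in (6.2) is a smooth function of $t=|x-w|^2$, with $i$-th derivative $O(\delta^{-i})$. For $|x|\le\Lambda$, the variable $t$ lies in a fixed interval. By Jackson's theorem in the variable $e^{-t}$, for every fixed $b$ this factor is within $O(N^{-b})$ of a combination of the Gaussians $e^{-k|x-w|^2}$, $1\le k\le CN^\alpha/\delta$.

The factors depending on $y$ are $O(N^q)$, and there are $O(N)$ terms. With $b=q+2$, the kernel changes by $O(1/N)$, and its size grows by a factor $O(N^\alpha)$.

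To replace $K_0$, approximate $e^{|x|^2}(k_{\delta_0}+k_*)(y-x)$ within $C/N$ by a polynomial of degree $O(N^{1/Q})$ in $e^{x_1},\dots,e^{x_Q}$. We use a linear approximation operator in $x$, so that the coefficients are continuous in $y$. Multiplication by $e^{-|x|^2}$ turns each of the $O(N)$ monomials into a multiple of a Gaussian. $\blacksquare$

## 9. Conclusions

A linear, training-free network pays for not knowing the manifold. Up to size $2^Q$, its best rate with $N$ neurons and perfect data equals the statistical rate with $N$ noisy samples. In fixed dimension, spherical shells improve this rate whenever $\gamma+q/2>1$. The optimal exponent is then exactly $\gamma/q$ for $\gamma\le q/2-1$, and $1/2+O(1/Q)$ for $\gamma\ge q/2+1$.

We have not determined the exponent in fixed dimension when $|\gamma-q/2|<1$. The lower bounds cover deterministic schemes in the uniform norm, whereas the upper bounds use random schemes and the pointwise mean square error. Nonlinear operations on the coefficients, such as dividing one network by another, are outside the scope of these results.
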